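\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{On the critical number of states for concavity of non-Tsallisian entropies near $q=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hybrid entropy of Jizba, Arimitsu and Korbel is a $q$-additive function of R\'enyi's entropy and of its first derivative with respect to the order. We consider all additive and pseudo-additive entropies built in this way from a fixed finite combination of R\'enyi entropies and their derivatives, with orders that approach $1$ linearly in $1-q$. We study the least number of states $N(q)$ on which concavity fails. As $q\to1^-$, either $N\le3$, or $N=\infty$, or $\ln N\sim C(1-q)^{-\zeta}$, where $\zeta$ is one of $\frac12,\frac23,\frac34,\ldots$ or $1$. Each of these exponents occurs, and $C$ is the value of an explicit extremal problem. The hybrid entropy has $\ln N\sim4(1-q)^{-3/4}$. Among the $q$-additive members that use R\'enyi's entropy of order $q$ and its derivatives up to order exactly $J\ge1$, the best exponent is $1-1/(2\lfloor J/2\rfloor+4)$. We also find the asymptotically sharp thresholds for thermodynamic stability of the hybrid entropy under linear and escort constraints.
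\end{abstract}

\begin{keyword}
Hybrid entropy \sep R\'enyi entropy \sep THC entropy \sep Concavity \sep MaxEnt \sep Chebyshev polynomials
\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The entropy introduced by Shannon in 1948~\cite{Shannon} is concave on any number of states. In information theory this means that side information cannot increase the average uncertainty. In Jaynes's maximum entropy (MaxEnt) approach~\cite{Jaynes} it makes the equilibrium entropy concave in the energy, and so excludes a negative heat capacity. For $0<q<1$ both R\'enyi's entropy~\cite{Renyi} and the Tsallis--Havrda--Charv\'at (THC) entropy~\cite{HC,Tsallis} are concave too.

Jizba and Arimitsu~\cite{JA} proposed to merge these two generalizations, and Jizba and Korbel~\cite{JK} developed the statistical physics of the resulting \emph{hybrid entropy} $\cD_q$. Its non-Tsallisian maximizers come from one new ingredient, the derivative of R\'enyi's entropy with respect to the order. Ili\'c and Stankovi\'c~\cite{IS} showed that $\cD_q$ does not obey the chain rule from which it was derived. It remains $q$-additive for independent systems, and they characterized a larger family with this property. Ref.~\cite{JK} also states that $\cD_q$ is concave for $\frac12\le q\le1$ and that it is thermodynamically stable. The concavity statement, repeated in Ref.~\cite{CK}, is argued from the diagonal second derivatives only.

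Several known results indicate that the number of states $n$ must matter. The hybrid entropy is an increasing function of the Acz\'el--Dar\'oczy entropy~\cite{AD}, and Stolarsky~\cite{Stolarsky} and Clausing~\cite{Clausing} found that the range of $q$ in which the uniform distribution maximizes the latter depends on $n$. An additive, expansible entropy that is Schur-concave for every $n$ is a positive mixture of R\'enyi entropies~\cite{MPST,GT}. Rubboli, Haapasalo and Tomamichel~\cite{RHT} recently determined which exponentials of such mixtures define conditional entropies, which amounts to deciding concavity for all $n$ at once. P\'ales and Pasteczka~\cite{PP} treated the convexity of the related Gini means when the range of the variables, rather than their number, is restricted. R\'enyi's entropy of order $\alpha>1$ loses concavity for large $n$~\cite{BBR}, and a bound on the admissible $\alpha-1$ of order $1/\ln n$, due to Harremo\"es, is quoted in Ref.~\cite{BZ}.

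Our aim is to find how large a system can be before concavity is lost, and how much can be gained by redesigning the hybrid entropy. We answer both questions to leading order as $q\to1^-$, allowing any fixed finite combination of R\'enyi entropies and their derivatives. One might expect the transition at $\ln n\approx(1-q)^{-1}$, where $\sum_ip_i^q$ begins to differ from $1$. This is one possibility, but there is also an infinite sequence of earlier scales,
\begin{equation}
\ln n\ \approx\ (1-q)^{-1/2},\quad(1-q)^{-2/3},\quad(1-q)^{-3/4},\quad\ldots,
\end{equation}
and there are no other scales. The hybrid entropy loses concavity on the third one, while it is still Schur-concave. Tests based on maximality or majorization therefore cannot locate its threshold.

In Section~\ref{s:review} we define the class of entropies. Section~\ref{s:main} contains the classification and the sharp limit on what higher derivatives can achieve. In Section~\ref{s:maxent} we give an explicit three-level example for $\cD_q$ and derive the consequences for MaxEnt. Section~\ref{s:concl} concludes. The longer proofs are given in three appendices.

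%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Brief review of entropies generated by R\'enyi's entropy}\label{s:review}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{R\'enyi, THC and hybrid entropy}

For a distribution $\cP=\{p_1,\ldots,p_n\}$ and $\alpha>0$ put
\begin{equation}
Z(\alpha)=\sum_ip_i^\alpha,\qquad \varrho_i(\alpha)=\frac{p_i^\alpha}{Z(\alpha)},\qquad
\langle h\rangle_\alpha=\sum_i\varrho_i(\alpha)h_i,\qquad \cI_\alpha=\frac{\ln Z(\alpha)}{1-\alpha}.
\end{equation}
R\'enyi's entropy $\cI_\alpha$ is analytic in $\alpha$, also at $\alpha=1$. Throughout we write
\[
s=1-q>0,\qquad \ln_{\{q\}}x=(x^s-1)/s,\qquad\langle h\rangle=\langle h\rangle_1 .
\]
The THC entropy is $\ln_{\{q\}}e^{\cI_q}$, and the hybrid entropy is~\cite{JK}
\begin{equation}\label{hyb}
\cD_q\ =\ \ln_{\{q\}}e^{-\langle\ln\cP\rangle_q}\ =\ \ln_{\{q\}}\exp\Big(\cI_q+(q-1)\frac{\ud\cI_q}{\ud q}\Big).
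\end{equation}

\subsection{Profiles}

By a \emph{profile} we mean a real linear functional on smooth functions of a variable $t$, of the form
\begin{equation}
\Lambda[f]=\sum_j\sum_{l=0}^{l_j}a_{jl}\,f^{(l)}(t_j),\qquad \Lambda[1]=1,
\end{equation}
with finitely many distinct real nodes $t_j$ and $a_{jl_j}\neq0$. We call $\Lambda$ \emph{positive} if it is a convex combination of point evaluations. A profile and a real number $\gamma$, both independent of $q$, define for small $s$ the entropy
\begin{equation}\label{F}
\cF_q=\frac{e^{\gamma s\cA}-1}{\gamma s},\qquad \cA(\cP)=\Lambda\big[\cI_{1-st}(\cP)\big],
\end{equation}
with $\cF_q=\cA$ if $\gamma=0$. It is continuous, symmetric and unchanged by adding impossible events, and it tends to Shannon's entropy as $q\to1$. For independent systems it composes by the rule $x+y+\gamma sxy$, so $\gamma=1$ means $q$-additivity. With $\gamma=1$, the profile $f(1)$ gives the THC entropy and the profile $f(1)+f'(1)$ gives $\cD_q$. Orders above $1$ correspond to negative nodes.

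Let $N(q)$ be the least $n$ for which $\cF_q$ is not concave on the $n$-state simplex, with $N(q)=\infty$ if there is no such $n$. Each simplex is a face of the next, so $\cF_q$ is concave exactly when $n<N(q)$.

\subsection{Second variation}

Let all $p_i>0$ and replace $p_i$ by $p_i(1+\varepsilon h_i)$, where $\langle h\rangle=0$. Denoting $\varepsilon$-derivatives at $0$ by dots, we have
\begin{equation}
\dot\cI_\alpha=\frac{\alpha}{1-\alpha}\langle h\rangle_\alpha,\qquad
\ddot\cI_\alpha=-\alpha\langle h^2\rangle_\alpha-(1-\alpha)\,\dot\cI_\alpha^{\,2}.
\end{equation}
Hence $\ddot\cF_q=e^{\gamma s\cA}(\ddot\cA+\gamma s\dot\cA^2)=-e^{\gamma s\cA}Q$, with
\begin{equation}\label{Q}
Q=\langle wh^2\rangle+sB(f),\qquad f(t)=\dot\cI_{1-st},\qquad
w_i=\Lambda\Big[\frac{(1-st)\,p_i^{-st}}{Z(1-st)}\Big],
\end{equation}
and
\begin{equation}\label{B}
B(f)=\Lambda[tf^2]-\gamma\Lambda[f]^2 .
\end{equation}
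Thus $\cF_q$ is concave if and only if $Q\ge0$ for all such $\cP$ and $h$. The form $B$ involves only finitely many derivatives of $f$, so its sign can be tested on polynomials.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Critical number of states}\label{s:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The index of a profile}

Define power series, convergent near $x=0$, by
\begin{equation}\label{alg}
M(x)=\Lambda\Big[\frac1{1-xt}\Big],\qquad R_0=1-\frac1M-\gamma x,\qquad
R_{j+1}=\frac{\sigma_j}{x}-\frac{\sigma_j^2}{R_j}+\mathrm{const},\qquad\sigma_j=R_j'(0).
\end{equation}
The constant is chosen so that $R_{j+1}(0)=0$, and the step is made only when $\sigma_j>0$. This is the continued-fraction algorithm of the classical moment problem~\cite{Akhiezer}. We show in \ref{a:form} that $B$ takes a negative value exactly when the algorithm stops at a series $R_k\not\equiv0$. In that case
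\begin{equation}\label{index}
R_k(x)=c\,x^{\ell+1}+O(x^{\ell+2}),\qquad c\neq0,\qquad c<0\ \text{ if }\ \ell=0,
\end{equation}
and we call the integer $m=2k+\ell+2$ the \emph{index}.

We need two constants. Let $\mu$ be a probability measure on $[0,1]$ and $\eta$ a real function with
\begin{equation}\label{adm}
\int\eta^2\,\ud\mu\le1,\qquad\int\eta\,x^j\,\ud\mu=0\quad(0\le j\le k).
\end{equation}
Put
\begin{equation}\label{kappa}
G^{\mu,\eta}(z)=\frac{\int\eta\,e^{zx}\,\ud\mu}{z\int e^{zx}\,\ud\mu},\qquad
T(G)=\sum_{i=0}^{\ell}G_{k+i}\,G_{k+\ell-i},\qquad
\kappa=\sup_{\mu,\eta}\big[-c\,T(G^{\mu,\eta})\big],
\end{equation}
where $G_j$ is the coefficient of $z^j$ in $G$. Next, for a compactly supported probability measure $\nu$ put
\begin{equation}
V(z)=\Lambda[e^{zt}],\qquad V_\nu(z)=\Lambda\Big[\frac{e^{zt}}{\int e^{xt}\,\ud\nu(x)}\Big].
\end{equation}
Let $\lambda_*$ be the infimum of those $\lambda\ge0$ for which $V_\nu(z)<0$ for some $z\ge0$ and some $\nu$ on $[0,\lambda]$.

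\subsection{Classification}

\begin{theorem}\label{t:main}
Fix a profile $\Lambda$ and a real $\gamma$, and let $q\to1^-$.
\begin{itemize}
\item[(a)] If $V$ has a zero in $[0,\infty)$, then $N(q)\le3$ for all $q$ close to $1$.
\end{itemize}
Otherwise $V>0$ on $[0,\infty)$, and there are three cases.
\begin{itemize}
\item[(b)] If $B$ takes a negative value, then $0<\kappa<\infty$ and
\begin{equation}\label{law}
\ln N(q)\ \sim\ \kappa^{-1/m}\,(1-q)^{-(1-1/m)} .
\end{equation}
\item[(c)] If $B\ge0$ and $\Lambda$ is not positive, then $0<\lambda_*<\infty$ and $\ln N(q)\sim\lambda_*(1-q)^{-1}$.
\item[(d)] If $B\ge0$ and $\Lambda$ is positive, then $N(q)=\infty$.
\end{itemize}
\end{theorem}

The proof is in \ref{a:main}. Case (d) belongs to the dimension-free theory of Ref.~\cite{RHT} and is listed for completeness. Case (c) is not empty: for $\gamma=1$ the profile $2f(3)-f(-3)$ has $V>0$ on $[0,\infty)$ and $B(f)=2[f(3)+f(-3)]^2$.

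When $\ell=0$ the constant in (\ref{law}) has a closed form. Put $d=k+1=m/2$. By (\ref{adm}) we have $G_k=\frac1{d!}\int\eta x^d\,\ud\mu$, and $x^d$ may be replaced here by any monic polynomial of degree $d$. The monic Chebyshev polynomial of $[0,1]$ has maximum modulus $2^{1-2d}$, so $|G_k|\le2^{1-2d}/d!$. Equality holds when $\mu$ sits on its extremal points $x_a=\cos^2(a\pi/2d)$, $0\le a\le d$, with weights $\frac1{2d},\frac1d,\ldots,\frac1d,\frac1{2d}$, and $\eta(x_a)=(-1)^a$. Condition (\ref{adm}) is then the discrete orthogonality of Chebyshev polynomials. This extremal measure is known from optimal design in polynomial regression~\cite{KW}. We obtain
\begin{equation}\label{cheb}
\ln N(q)\ \sim\ 4\left(\frac{(d!)^2}{4|c|}\right)^{1/(2d)}(1-q)^{-(2d-1)/(2d)}\qquad(\ell=0).
\end{equation}

For the hybrid entropy $V=(1+z)e^z$ and $M=(1-x)^{-2}$, so that $R_0=x-x^2$ and $R_1=-x/(1-x)$. Thus $d=2$, $c=-1$, and
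\begin{equation}\label{34}
\ln N(q)\ \sim\ 4\,(1-q)^{-3/4}\qquad\text{for }\cD_q .
\end{equation}
Table~\ref{tab} lists further cases, each with $V>0$ on $[0,\infty)$. The second row shows that R\'enyi's entropy of order $\alpha>1$ loses concavity at $\alpha-1\sim4/\ln^2n$, much earlier than $1/\ln n$. The last row is the family $\ln_{\{q\}}\langle\cP^{-\xi}\rangle_q^{1/\xi}$ of Ref.~\cite{IS}, with $\xi=(b-1)s$, $b>0$, $b\ne1$.

\begin{table}[h]
\centering
\begin{tabular}{llclcl}
\hline
entropy & $\Lambda[f]$ & $\gamma$ & $R_0$ & $m$ & $\ln N(q)$\\
\hline
THC & $f(1)$ & $1$ & $0$ & -- & $\infty$\\
R\'enyi, order $2-q$ & $f(-1)$ & $0$ & $-x$ & $2$ & $2\,s^{-1/2}$\\
hybrid & $f(1)+f'(1)$ & $1$ & $x-x^2$ & $4$ & $4\,s^{-3/4}$\\
Acz\'el--Dar\'oczy & $f(1)+f'(1)$ & $0$ & $2x-x^2$ & $4$ & $2^{9/4}s^{-3/4}$\\
Ili\'c--Stankovi\'c & $[bf(b)-f(1)]/(b-1)$ & $1$ & $b(x-x^2)$ & $4$ & $4\,b^{-1/4}s^{-3/4}$\\
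\hline
\end{tabular}
\caption{Leading behavior of the critical number of states as $s=1-q\to0^+$.}\label{tab}
\end{table}

\subsection{What higher derivatives can achieve}

The most direct way to modify (\ref{hyb}) while keeping $q$-additivity is to admit more derivatives:
\begin{equation}\label{higher}
\cF_q=\ln_{\{q\}}\exp\Bigg(\sum_{j=0}^J\frac{\tau_j}{j!}\,(q-1)^j\,\frac{\ud^j\cI_q}{\ud q^j}\Bigg),\qquad\tau_0=1,\quad\tau_J\neq0 .
\end{equation}
The real coefficients $\tau_j$ do not depend on $q$. The THC entropy is the case $J=0$.

\begin{theorem}\label{t:best}
Let $J\ge1$ and $\zeta_J=1-1/(2\lfloor J/2\rfloor+4)$. Every entropy (\ref{higher}) satisfies
\begin{equation}
\ln N(q)=O\big((1-q)^{-\zeta_J}\big)\qquad(q\to1^-),
\end{equation}
with a constant depending on the $\tau_j$. For suitable $\tau_j$ one has $\ln N(q)\sim C(1-q)^{-\zeta_J}$ with $C>0$. Moreover, every integer $m\ge2$ occurs in (\ref{law}) for some $q$-additive entropy (\ref{F}).
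\end{theorem}

The proof is in \ref{a:best}. The exponent $\frac34$ of the hybrid entropy is therefore the best possible with one derivative, and a second derivative does not improve it. Three or four derivatives allow $\frac56$, five or six allow $\frac78$, and no $J\ge1$ allows $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MaxEnt stability of $\cD_q$}\label{s:maxent}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For energies $E_1,\ldots,E_n$ let
\begin{equation}
S_r(U)=\max\{\cD_q(\cP):\ \langle E\rangle_r=U\}.
\end{equation}
As in Ref.~\cite{JK} we consider $r=1$ and $r=q$, and thermodynamic stability means concavity of $S_r$. Let $N_{\rm lin}(q)$ and $N_{\rm esc}(q)$ be the least $n$ for which some spectrum makes $S_1$, respectively $S_q$, non-concave.

\begin{theorem}\label{t:maxent}
For the hybrid entropy, $N_{\rm lin}(q)=N(q)$ for all $q<1$ close enough to $1$. As $q\to1^-$,
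\begin{equation}
\ln N_{\rm lin}(q)\sim4(1-q)^{-3/4},\qquad\ln N_{\rm esc}(q)\sim2(1-q)^{-1/2}.
\end{equation}
\end{theorem}

Both cases use the following observation. Let $F$ be continuous on a simplex and smooth inside it, and put $S(U)=\max\{F:\sum_iE_ip_i=U\}$. If $F$ is concave, so is every $S$. The converse holds provided that, at each interior point and in each non-zero direction,
\begin{equation}\label{pseudo}
\dot F=0\quad\Longrightarrow\quad\ddot F<0 .
\end{equation}
Indeed, let $\ddot F>0$ at an interior point $\cP$ in a direction $v$. Choose $E_i=\partial_iF(\cP)$ and $U=\sum_iE_ip_i$. On any segment of constant energy through $\cP$, the function $F$ is stationary at $\cP$. By (\ref{pseudo}) every interior stationary point on the segment is a strict local maximum. Two of them would enclose a minimum, so $\cP$ is the only one and $S(U)=F(\cP)$. For small $\varepsilon\ne0$ and $\delta=\varepsilon\sum_iE_iv_i$ we then have
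\begin{equation}
S(U+\delta)+S(U-\delta)\ \ge\ F(\cP+\varepsilon v)+F(\cP-\varepsilon v)\ >\ 2S(U).
\end{equation}

\subsection{The $r=1$ case}

Write $\varrho_i=\varrho_i(q)$ and $y_i=q(\ln p_i-\langle\ln\cP\rangle_q)$, so that $q\,\ud\varrho_i/\ud q=\varrho_iy_i$. For the hybrid profile the quantities in (\ref{Q}) are
\[
p_iw_i=\varrho_i(2q-1-sy_i),\qquad f(1)=\frac qs\langle h\rangle_q,\qquad
\dot\cA=f(1)+f'(1)=-\langle(1+y)h\rangle_q ,
\]
and $B(f)=f(1)^2-f'(1)^2$. Therefore
\begin{equation}\label{Qhyb}
Q=\big\langle(2q-1-sy)h^2\big\rangle_q+2q\langle h\rangle_q\,\dot\cA-s\dot\cA^2 .
\end{equation}
Let $q>\frac12$ and $b=(2q-1)/s$. By (\ref{Qhyb}), condition (\ref{pseudo}) holds if $y_i<b$ for all $i$ and $\cP$. Fix $i$ and put $u_j=\ln(\varrho_i/\varrho_j)$. Since $u_i=0$ and $e^{-u}(u-b)\le e^{-b-1}$ for all $u$,
\begin{equation}
y_i-b=\varrho_i\sum_je^{-u_j}(u_j-b)\ \le\ \varrho_i\big[-b+(n-1)e^{-b-1}\big].
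\end{equation}
Thus (\ref{pseudo}) holds for all $n\le be^{b+1}$. The logarithm of this bound is asymptotic to $1/s$, so by (\ref{34}) the bound exceeds $N(q)$ for small $s$. This proves $N_{\rm lin}=N$.

Condition (\ref{pseudo}) also makes $\cD_q$ quasi-concave and hence, by symmetry, Schur-concave. Concavity is therefore lost well before Schur-concavity.

\subsubsection{A three-level example}

The failure can be exhibited without Theorem~\ref{t:main}. For an integer $g\ge2$ take three groups of $1$, $2g$ and $g^2$ equiprobable states, with total escort weights $\frac14,\frac12,\frac14$. With $a=\ln g$, the values of $y$ on the groups are $a,0,-a$, and $p_i\propto\varrho_ie^{sy_i/q}$. Put $u=\tanh(sa/2q)$ and let $h$ take the values $1-u,\,-1,\,1+u$. Then $\langle h\rangle=\langle h\rangle_q=0$ and $\dot\cA=au/2$, so (\ref{Qhyb}) gives the exact formula
\begin{equation}\label{ex}
Q=(2q-1)\Big(1+\frac{u^2}2\Big)+sau-\frac{sa^2u^2}{4},\qquad n=(1+g)^2 .
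\end{equation}
If $s^{3/4}\ln n\to\xi>0$ as $s\to0$, then $Q\to1-(\xi/4)^4$. The example thus attains the threshold (\ref{34}).

For instance, $q=0.9999$ and $g=2^{2920}$ give $\ln n\approx4048$ and $Q\approx-0.017$. The leading term in (\ref{34}) is $4000$, whereas Schur-concavity persists beyond $\ln n=10^4$. The unstable spectrum $E_i=\partial_i\cD_q(\cP)$ has only three levels.

\subsection{The $r=q$ case}

The constraint is now linear in $\varrho$, which we take as the variable. In terms of it,
\begin{equation}
\cA=-\frac1q\sum_i\varrho_i\ln\varrho_i+\ln\sum_i\varrho_i^{1/q}.
\end{equation}
Replace $\varrho_i$ by $\varrho_i(1+\varepsilon h_i)$, with $\langle h\rangle_q=0$ and $\langle h^2\rangle_q=1$. Then
\begin{equation}
q\dot\cA=-\langle h\ln\varrho\rangle_q+\langle h\rangle,\qquad
q\ddot\cA=-1+\frac sq\langle h^2\rangle-\frac1q\langle h\rangle^2 .
\end{equation}
Since $\sum_j\varrho_j^{1/q}\ge n^{-s/q}$, we have $p_i/\varrho_i\le n^{s/q}$. Hence $\langle h^2\rangle\le n^{s/q}$ and, by the Cauchy--Schwarz inequality, $\langle h\rangle^2\le n^{s/q}-1$.

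Let $s\to0$ with $s\ln^2n\to\theta_0\in(0,\infty)$. Then $\ddot\cA=-1+o(1)$ uniformly, so (\ref{pseudo}) holds. The maximum of $\langle h\ln\varrho\rangle_q^2$ over $h$ is the variance of $\ln\varrho$ under $\varrho$. The supremum of this variance is $(\frac14+o(1))\ln^2n$; see Ref.~\cite{RW}, or use (\ref{tail}) and (\ref{levels}) below. Consequently
\begin{equation}
\sup_{\varrho,h}\big(\ddot\cA+s\dot\cA^2\big)\ \longrightarrow\ -1+\theta_0/4 .
\end{equation}
If $\theta_0<4$, then $\cD_q$ is eventually concave in $\varrho$ on $n$ or fewer states. If $\theta_0>4$, some spectrum on $n$ states is eventually unstable. This completes the proof of Theorem~\ref{t:maxent}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and outlooks}\label{s:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have classified the loss of concavity as $q\to1^-$ for all entropies (\ref{F}). When the critical size is finite and unbounded, its exponent is $1$ or $1-1/m$, and the integer $m$ is read off from a continued fraction. Theorem~\ref{t:best} says how far the construction of Ref.~\cite{JK} can be pushed by adding derivatives with fixed coefficients: the exponent can be brought arbitrarily close to $1$, at a rate that we have determined, but it cannot reach $1$.

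For the hybrid entropy of ${\mathcal N}$ spins, where $\ln n={\mathcal N}\ln2$, stability for all spectra is lost at $1-q$ of order ${\mathcal N}^{-4/3}$ under the linear constraint and of order ${\mathcal N}^{-2}$ under the escort constraint. These are worst-case statements, and a particular Hamiltonian may remain stable in a wider range. We have not determined $N(q)$ for $q$ away from $1$, nor closed forms for $\lambda_*$ and, when $\ell\ge1$, for $\kappa$.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction of the form $B$}\label{a:form}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $f=\sum_af_at^a$ we have $B(f)=\sum_{a,b}B_{ab}f_af_b$, where $B_{ab}=\Lambda[t^{a+b+1}]-\gamma\Lambda[t^a]\Lambda[t^b]$. Write $\Delta R=[R(x)-R(y)]/(x-y)$. Then
\begin{equation}
\sum_{a,b}B_{ab}\,x^ay^b=\Delta M-\gamma M(x)M(y)=M(x)M(y)\,\Delta R_0 .
\end{equation}
Put $\phi_0=M$ and, as long as $\sigma_j>0$, put $\phi_{j+1}=\phi_jR_j/\sigma_j$ and $\chi_j=\phi_{j+1}/x$. Both $\phi_j$ and $\chi_j$ equal $x^j+O(x^{j+1})$. From (\ref{alg}),
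\[
\Delta R_{j+1}=-\frac{\sigma_j}{xy}+\frac{\sigma_j^2\,\Delta R_j}{R_j(x)R_j(y)} .
\]
Multiplying by $\phi_{j+1}(x)\phi_{j+1}(y)$ and summing over the first $k$ steps gives
\begin{equation}
\sum_{a,b}B_{ab}\,x^ay^b=\sum_{j<k}\sigma_j\,\chi_j(x)\chi_j(y)+\phi_k(x)\phi_k(y)\,\Delta R_k .
\end{equation}
Let $\chi_{ja}$ be the coefficients of $\chi_j$ and $\beta_{ab}$ those of the last term. With $\chi_j\{f\}=\sum_a\chi_{ja}f_a$ we obtain
\begin{equation}\label{squares}
B(f)=\sum_{j<k}\sigma_j\,\chi_j\{f\}^2+\sum_{a,b\ge k}\beta_{ab}f_af_b .
\end{equation}
All these coefficients grow at most geometrically. Hence (\ref{squares}) holds for polynomials and for every $f$ analytic in a sufficiently large fixed disc.

If the algorithm never stops, then (\ref{squares}) with $k>\deg f$ shows that $B\ge0$. The same holds if it stops at $R_k\equiv0$. In the remaining case (\ref{index}) we have, for $a,b\ge k$,
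\begin{equation}\label{beta}
\beta_{ab}=0\quad\text{if }a+b<m-2,\qquad\beta_{ab}=c\quad\text{if }a+b=m-2 .
\end{equation}
On polynomials of degree at most $k+\ell$ we may use $\chi_0\{f\},\ldots,\chi_{k-1}\{f\},f_k,\ldots,f_{k+\ell}$ as coordinates, because the change of variables is triangular with unit diagonal. There $B$ is the direct sum of $k$ positive squares and a non-degenerate anti-triangular block of size $\ell+1$. For $\ell=0$ this block is negative. For $\ell\ge1$ it vanishes on a subspace of dimension $\lceil\ell/2\rceil$, so it has at least that many squares of each sign. In both cases $B$ takes a negative value, and
\begin{equation}\label{inertia}
B\ \text{is positive definite on a subspace of dimension}\ k+\lceil\ell/2\rceil\ \ge\ m/2-1 .
\end{equation}
Finally, the monic polynomial of degree $k$ with $\chi_j\{f\}=0$ for all $j<k$ has $B(f)=\beta_{kk}\le0$. Hence
\begin{equation}\label{kbound}
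k\ge d+1\quad\text{if $B$ is positive definite on the polynomials of degree at most $d$.}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Theorem~\ref{t:main}}\label{a:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection*{Cases (a) and (d)}

In case (d) all $w_i$ are positive and $B\ge0$, so $Q\ge0$.

For case (a), and again for (c), we use a \emph{pair test}. Suppose that two states have equal probability, and let $h$ be $+1$ and $-1$ on them and $0$ elsewhere. Then $f\equiv0$, so concavity fails if their common weight $w$ is negative.

Take $\cP=\{1-2e^{-z/s},e^{-z/s},e^{-z/s}\}$, with $z$ in a compact subset of $(0,\infty)$. Then $Z(1-st)=1+O(e^{-z/s})$, uniformly for bounded complex $t$. The two small states therefore have
\[
w=V(z)-sV'(z)+O(e^{-z/s}).
\]
Recall that $V(0)=1$. If $V(z)<0$ for some $z>0$, this $z$ gives $w<0$ for small $s$. Otherwise $V$ has a zero $z_0>0$ of even order, $V(z)=a(z-z_0)^{2j}+\cdots$ with $a>0$. The choice $z=z_0+s$ gives $w=-(2j-1)as^{2j}+O(s^{2j+1})<0$. This proves (a).

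\subsection*{Preliminary estimates}

From now on $V>0$ on $[0,\infty)$, and $C$ denotes constants depending only on $\Lambda$ and $\gamma$. Let $t_*$ be the largest node and $l_*$ the highest derivative taken there. As $z\to\infty$, $V(z)$ is asymptotic to a positive multiple of $z^{l_*}e^{t_*z}$. For a function $\omega$ smooth near the nodes put $\|\omega\|=\max_{j,\,l\le l_j}|\omega^{(l)}(t_j)|$. Leibniz's rule gives
\begin{equation}\label{dom}
\big|\Lambda[\omega e^{zt}]\big|\le C\|\omega\|\,V(z)\quad(z\ge0),\qquad
\lim_{z\to\infty}\frac{\Lambda[\omega e^{zt}]}{V(z)}=\omega(t_*) .
\end{equation}
The choice $\omega=t$ yields $|V'|\le CV$, and so $V(z)\ge e^{-Cz}$.

Let $\cP$ be a strictly positive distribution on at most $n$ states, and put
\[
L=\ln n,\qquad\lambda=sL,\qquad X_i=-(\ln p_i)/L\ \ge0 .
\]
The states with $X_i>1+x$ have total probability at most $n\cdot n^{-1-x}$. Thus
\begin{equation}\label{tail}
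\mathrm{Prob}(X>1+x)\le e^{-Lx}\quad(x\ge0),\qquad\langle e^{bX}\rangle\le2e^b\quad(0\le b\le L/2).
\end{equation}
Consequently any sequence of distributions with $n\to\infty$ has a subsequence along which the law of $X$ converges to a probability measure $\mu$ on $[0,1]$. All moments converge as well, and $\langle e^{zX}\rangle$ converges locally uniformly in $z\in\mathbb C$.

Conversely, let $\mu=\sum_{a=1}^K\mu_a\delta_{x_a}$ be a probability measure on $[0,1]$ with all $\mu_a>0$. Its \emph{level distribution} consists, for each $a$, of
\begin{equation}\label{levels}
g_a=\big\lfloor(n/(K+2))^{x_a}\big\rfloor\quad\text{states, each of probability}\quad\mu_a/g_a .
\end{equation}
For $n\ge K+2$ it has at most $n-2$ states. On level $a$ we have $X\to x_a$ as $n\to\infty$.

\subsection*{Case (b): expansion of $Q$}

The functions $G^{\mu,\eta}$ are uniformly bounded on a fixed disc, so $\kappa<\infty$. Under (\ref{adm}), the numbers $G_k,\ldots,G_{k+\ell}$ are an invertible triangular transform of the integrals $\int\eta x^j\ud\mu$, $k<j\le k+\ell+1$. When $\mu$ is Lebesgue measure, these integrals can be prescribed freely up to a positive factor. The form $-cT$ takes positive values, so $\kappa>0$.

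Fix $\theta_0>0$ and let $n=\lfloor\exp[(\theta_0s^{1-m})^{1/m}]\rfloor$. As $s\to0$,
\[
\theta:=s^{m-1}L^m\to\theta_0,\qquad L\to\infty,\qquad\lambda=(s\theta)^{1/m}\to0 .
\]
It suffices to show that $\cF_q$ is eventually concave on $n$ states if $\theta_0\kappa<1$, and eventually not concave if $\theta_0\kappa>1$.

Put $\Omega(z)=(1-z/L)/\langle e^{zX}\rangle$. By (\ref{tail}), $|\langle e^{zX}\rangle-1|\le C|z|$ for $|z|\le1$. Hence $\Omega$ is analytic and uniformly bounded on a fixed disc $|z|\le r_0\le1$, and $\Omega(0)=1$. Since $w_i=\Lambda[\Omega(\lambda t)e^{\lambda X_it}]$ and $\|\Omega(\lambda t)-1\|=O(\lambda)$, estimate (\ref{dom}) gives
\begin{equation}\label{w}
w_i=(1+O(\lambda))\,V(\lambda X_i)\ \ge\ (1-C\lambda)\,e^{-C\lambda X_i}\ >\ 0 .
\end{equation}
This is uniform in $\cP$ and $i$, however small $p_i$ may be.

Let $\langle h\rangle=0$ and $\langle wh^2\rangle\le2$. By the Cauchy--Schwarz inequality, (\ref{tail}) and (\ref{w}), we have $|\langle he^{zX}\rangle|^2\le2\langle e^{2X}/w\rangle\le C$ for $|z|\le1$. The function $f$ in (\ref{Q}) is
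\[
f(t)=L\,G(\lambda t),\qquad G(z)=\Omega(z)\,\frac{\langle he^{zX}\rangle}{z},
\]
and Cauchy's estimates give $|G_j|\le Cr_0^{-j}$. Define the linear functionals of $h$
\[
\Gamma_j=\lambda^{-j}\chi_j\{G(\lambda t)\}=G_j+O(\lambda)\qquad(j<k).
\]
Insert $f_a=L\lambda^aG_a$ into (\ref{squares}). Using (\ref{beta}) and $sL^2\lambda^{m-2}=\theta$, we obtain, uniformly in $\cP$ and $h$,
\begin{equation}\label{expansion}
Q=\langle wh^2\rangle+\theta\Bigg[\sum_{j<k}\sigma_j\,\lambda^{2j+2-m}\,\Gamma_j^2+c\,T(G)+O(\lambda)\Bigg].
\end{equation}
Here $\sigma_j>0$ and $2j+2-m\le-2$. A direction with $Q<0$ must therefore almost annihilate every $\Gamma_j$, which is the origin of the constraints (\ref{adm}).

\subsection*{Case (b): concavity below the threshold}

Suppose that concavity fails along a sequence $s\to0$. Choose $\cP$ and $h$ with $Q<0$, normalized by $\langle wh^2\rangle=1$. Since $T(G)$ is bounded, (\ref{expansion}) implies
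\begin{equation}\label{limit}
G_j=O(\lambda)\quad(j<k),\qquad\liminf\big[-c\,T(G)\big]\ge1/\theta_0 .
\end{equation}
Pass to a subsequence along which the law of $X$ tends to $\mu$. For every real polynomial $\varphi$, (\ref{tail}) and (\ref{w}) give
\[
\limsup\,\langle h\varphi(X)\rangle^2\ \le\ \limsup\,\langle\varphi(X)^2/w\rangle\ \le\ \int\varphi^2\,\ud\mu .
\]
After a further, diagonal, extraction every $\langle hX^j\rangle$ converges. The limits define a linear functional of norm at most $1$ on the polynomials in $L^2(\mu)$. By Riesz's theorem there is an $\eta$ with $\int\eta^2\ud\mu\le1$ and $\langle hX^j\rangle\to\int\eta x^j\ud\mu$ for all $j$.

It follows that $\int\eta\,\ud\mu=0$ and that each $G_j$ tends to $G_j^{\mu,\eta}$. By (\ref{limit}), $G^{\mu,\eta}(z)=O(z^k)$, so $\int\eta e^{zx}\ud\mu=O(z^{k+1})$. This is the orthogonality required in (\ref{adm}). The second part of (\ref{limit}) now gives $\theta_0\kappa\ge1$.

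\subsection*{Case (b): examples above the threshold}

Let $\theta_0\kappa>1$, and choose $\mu,\eta$ satisfying (\ref{adm}) with $1+\theta_0c\,T(G^{\mu,\eta})<0$. Both $T$ and the orthogonality conditions involve only moments of $\mu$ and of $\eta\,\ud\mu$ of degree at most $k+\ell+1$. We may thus replace $\eta$ by its orthogonal projection on the polynomials of that degree. By Carath\'eodory's theorem we may then replace $\mu$ by a finitely supported measure on $[0,1]$ with the same moments up to degree $2(k+\ell+1)$. The new measure has $K\ge k+2$ atoms, because $\eta$ is non-zero in $L^2(\mu)$ and orthogonal to $1,x,\ldots,x^k$.

Take the level distribution (\ref{levels}), and let $h$ be constant on levels. The condition $\langle h\rangle=0$ defines the fixed hyperplane $\sum_a\mu_ah_a=0$ in $\mathbb R^K$. On it the functionals $\Gamma_j$ converge to $h\mapsto G_j^{\mu,h}$. For $j<k$ these limits vanish at $\eta$. They are linearly independent, because $1,x,\ldots,x^k$ are independent on the atoms.

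The orthogonal projection $h$ of $\eta$ on the common kernel of $\Gamma_0,\ldots,\Gamma_{k-1}$ therefore tends to $\eta$. For this $h$ the sum over $j$ in (\ref{expansion}) vanishes exactly. Also $w\to1$ on each level by (\ref{w}), so
\[
Q\ \longrightarrow\ \int\eta^2\,\ud\mu+\theta_0c\,T(G^{\mu,\eta})\ <\ 0 .
\]
This proves (b).

\subsection*{Case (c)}

For $\nu$ on $[0,\lambda]$ with $\lambda$ small, (\ref{dom}) gives $V_\nu=(1+O(\lambda))V>0$. Thus $\lambda_*>0$.

To see that $\lambda_*<\infty$, put $\psi_{a,b}(t)=[1+2\cosh a(t-b)]^{-1}$ for $a>0$ and real $b$. Suppose that $\Lambda[\psi_{a,b}]\ge0$ for all $a,b$. For a smooth, compactly supported $\varphi\ge0$, the function $a\int\psi_{a,b}\,\varphi(b)\,\ud b$ tends to a positive multiple of $\varphi$ as $a\to\infty$, together with all its derivatives. Then $\Lambda[\varphi]\ge0$ for all such $\varphi$, so $\Lambda$ is positive, contrary to the assumption. Hence $\Lambda[\psi_{a,b}]<0$ for some $a,b$. If $\nu$ has weights proportional to $e^{ab},1,e^{-ab}$ at $0,a,2a$, then $V_\nu(a)$ is a positive multiple of $\Lambda[\psi_{a,b}]$. So $\lambda_*\le2a$.

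Now fix $\lambda_0>0$ and let $n=\lfloor e^{\lambda_0/s}\rfloor$, so that $\lambda\to\lambda_0$.

Suppose first that $\lambda_0>\lambda_*$, and choose $\nu$ on $[0,\lambda_0]$ and $z$ with $V_\nu(z)<0$. By continuity we may assume that $z>0$ and that $\nu$ is finitely supported. Rescale $\nu$ to $[0,1]$ and form its level distribution. Multiply all probabilities by $1-2e^{-z/s}$ and add two states of probability $e^{-z/s}$. Then $Z(1-st)\to\int e^{xt}\ud\nu$ locally uniformly in complex $t$. The weight of the added states tends to $V_\nu(z)<0$, and the pair test gives $N(q)\le n$ for small $s$.

Suppose next that $\lambda_0<\lambda_*$. We first show that every $\nu$ on $[0,\lambda_0]$ satisfies
\begin{equation}\label{strict}
\inf_{z\ge0}V_\nu(z)/V(z)>0 .
\end{equation}
Let $\nu'$ be the convolution of $\nu$ with the uniform law on $[0,\delta]$, where $0<\delta<\lambda_*-\lambda_0$. Then $V_{\nu'}$ is analytic and non-negative on $[0,\infty)$, and by (\ref{dom}) it is not identically zero. Hence $V_\nu(z)=\delta^{-1}\int_0^\delta V_{\nu'}(z+x)\,\ud x>0$ for all $z\ge0$. Together with the limit in (\ref{dom}), this gives (\ref{strict}).

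If concavity failed along a sequence $s\to0$, then, since $B\ge0$, each term of the sequence would have a distribution with some $w_i<0$. Pass to a subsequence along which the law of $\lambda X$ tends to a measure $\nu$ on $[0,\lambda_0]$. The function $(1-st)/Z(1-st)$ then tends to $1/\int e^{xt}\ud\nu$ in the seminorm $\|\cdot\|$. By (\ref{dom}),
\[
w_i=V_\nu(\lambda X_i)+o(1)\,V(\lambda X_i)
\]
uniformly in $i$. By (\ref{strict}) all $w_i$ are eventually positive, a contradiction. This proves (c).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Theorem~\ref{t:best}}\label{a:best}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The entropy (\ref{higher}) has $\gamma=1$ and $\Lambda[f]=\sum_j\tau_jf^{(j)}(1)/j!$. Setting $\tau_j=0$ for $j>J$, we have $\Lambda[(t-1)^j]=\tau_j$ and $V(z)=e^z\sum_j\tau_jz^j/j!$. Put $d=\lfloor J/2\rfloor$.

\subsection*{The bound}

For $f=1+b(t-1)^J$ we find $B(f)\le\Lambda[tf^2]=1+\tau_1+2b\tau_J$, which is negative for a suitable $b$. So case (a) or case (b) of Theorem~\ref{t:main} applies, and in case (a) there is nothing to prove.

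Since $2d+2>J$, every polynomial $f$ divisible by $(t-1)^{d+1}$ has $\Lambda[tf^2]=0$, and so $B(f)\le0$. These polynomials form a subspace of codimension $d+1$. By (\ref{inertia}), $m/2-1\le d+1$. Thus $m\le2d+4$, which is the stated bound.

\subsection*{Attainment}

Take $\tau_j=\varepsilon^j/(j+1)$ for $j\le J$, with $\varepsilon>0$. Then $V>0$ on $[0,\infty)$. In the basis $(t-1)^j$ the matrix of $B$ has entries $\tau_{j+l}+\tau_{j+l+1}-\tau_j\tau_l$. Put $e_0=\varepsilon^{-1/2}$ and $e_j=\varepsilon^{-j}(t-1)^j$. For $1\le j,l\le d$,
\[
B(e_0,e_0)=\frac12,\qquad B(e_0,e_j)=O(\varepsilon^{1/2}),\qquad
B(e_j,e_l)=\frac1{j+l+1}-\frac1{(j+1)(l+1)}+O(\varepsilon).
\]
The last block tends to the covariance matrix of $\xi,\ldots,\xi^d$ for $\xi$ uniform on $[0,1]$, which is positive definite. For a small fixed $\varepsilon$, the form $B$ is thus positive definite on the polynomials of degree at most $d$. By (\ref{kbound}), $m\ge2d+4$. Hence $m=2d+4$, and (\ref{law}) gives the exponent $\zeta_J$.

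\subsection*{Every index occurs}

All the following profiles have $V>0$ on $[0,\infty)$, and we take $\gamma=1$. The profile $f(1/2)$ has $R_0=-x/2$, so $m=2$. The profile $f(1)+f''(1)$ has $M=1+x+3x^2+\cdots$ and $R_0=2x^2+\cdots$, so $m=3$. For $J\ge2$ take $\tau_0=\cdots=\tau_J=1$ in (\ref{higher}). Then
\[
M=\sum_{j=0}^J\frac{x^j}{(1-x)^{j+1}}=\frac1{1-2x}-x^{J+1}+O(x^{J+2}),\qquad
R_0=x-x^{J+1}+\cdots,\qquad R_1=-x^{J-1}+\cdots .
\]
Thus $k=1$, $\ell=J-2$ and $m=J+2$. This covers all $m\ge4$.

\begin{thebibliography}{99}
\bibitem{Shannon} C.E.~Shannon, Bell Syst. Tech. J. 27 (1948) 379.
\bibitem{Jaynes} E.T.~Jaynes, Phys. Rev. 106 (1957) 620.
\bibitem{Renyi} A.~R\'enyi, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol.~1 (1961) 547.
\bibitem{HC} J.~Havrda and F.~Charv\'at, Kybernetika 3 (1967) 30.
\bibitem{Tsallis} C.~Tsallis, J. Stat. Phys. 52 (1988) 479.
\bibitem{JA} P.~Jizba and T.~Arimitsu, Generalized statistics: yet another generalization, Physica A 340 (2004) 110.
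\bibitem{JK} P.~Jizba and J.~Korbel, On $q$-non-extensive statistics with non-Tsallisian entropy, Physica A 444 (2016) 808; arXiv:1501.07386.
\bibitem{IS} V.M.~Ili\'c and M.S.~Stankovi\'c, Comments on ``On $q$-non-extensive statistics with non-Tsallisian entropy'', Physica A 466 (2017) 160; arXiv:1609.00404.
\bibitem{CK} M.N.~\c{C}ankaya and J.~Korbel, On statistical properties of Jizba--Arimitsu hybrid entropy, arXiv:1611.02157.
\bibitem{AD} J.~Acz\'el and Z.~Dar\'oczy, Publ. Math. Debrecen 10 (1963) 171.
\bibitem{Stolarsky} K.B.~Stolarsky, A stronger logarithmic inequality suggested by the entropy inequality, SIAM J. Math. Anal. 11 (1980) 242.
\bibitem{Clausing} A.~Clausing, Type $t$ entropy and majorization, SIAM J. Math. Anal. 14 (1983) 203.
\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021) 475.
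\bibitem{GT} G.~Gour and M.~Tomamichel, Entropy and relative entropy from information-theoretic principles, IEEE Trans. Inf. Theory 67 (2021) 6313.
\bibitem{RHT} R.~Rubboli, E.~Haapasalo and M.~Tomamichel, A complete characterisation of conditional entropies, arXiv:2601.23213.
\bibitem{PP} Zs.~P\'ales and P.~Pasteczka, On the Jensen convexity of quasideviation and Bajraktarevi\'c means, arXiv:2302.10061.
\bibitem{BBR} M.~Ben-Bassat and J.~Raviv, R\'enyi's entropy and the probability of error, IEEE Trans. Inf. Theory 24 (1978) 324.
\bibitem{BZ} I.~Bengtsson and K.~\.Zyczkowski, Geometry of Quantum States, Cambridge University Press, 2006.
\bibitem{Akhiezer} N.I.~Akhiezer, The Classical Moment Problem, Oliver and Boyd, 1965.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, Optimum designs in regression problems, Ann. Math. Statist. 30 (1959) 271.
\bibitem{RW} D.~Reeb and M.M.~Wolf, Tight bound on relative entropy by entropy difference, IEEE Trans. Inf. Theory 61 (2015) 1458.
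\end{thebibliography}

\end{document}
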